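# Understanding the Limits of Task Reweighting in Linear Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task reweighting is a common defense against label noise in multi-task learning. We determine how much it can achieve when the weights may depend on all the data and even on the ground truth. We study $k$ linear tasks with common $d$-dimensional covariates, Gaussian task parameters and label noise, and a shared module of capacity $r$, where $\log d\ll r\le d/2$ and $k/(r(d-r))\to\delta\in(0,\infty)$.

For $r\ll d$ and large, comparable signal-to-noise ratios, no weights remove more than a fraction $\delta$ of the error of inverse-variance weighting. For equal ratios we find the exact fraction. At every common noise level, we find the sharp threshold at which some weights recover the true module exactly. It lies between $\delta=2$ and $\delta=6$, and both values occur. Finally, for every capacity, $O(rd)$ tasks with pure-noise labels can be reweighted to produce every possible shared module.

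## 1 Introduction

Wu, Zhang and Ré (2020) identify per-task weights as one of three components that govern transfer through a shared module. For linear tasks with common covariates, they show that the reweighted optimum is a principal subspace. They observe that upweighting a clean task suppresses the noise of another task, and they propose an SVD-based weighting rule. In their label-noise experiment, this rule gains 0.4% AUC over the uncertainty-based weights of Kendall et al. (2018). How much could a better rule gain?

We answer this question in a Gaussian model by optimizing over *all* nonnegative weights after the data and the true module have been revealed. A lower bound of this kind covers SVD-based rules, learned weights, and weights tuned on unlimited clean validation data. It does not follow from a minimax bound, because weights that see the truth can make the noise of one task cancel the noise of another.

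The answer is governed by $\delta=\lim k/(r(d-r))$, the number of tasks per degree of freedom of the shared module.

**Main results.** The first two results are asymptotic and assume $\log d\ll r\le d/2$.

1. *The best possible gain.* Suppose $r\ll d$ and the signal-to-noise ratios tend to infinity within a constant factor of each other. Then all weights have at least $\delta\kappa(\delta)^2\ge 1-\delta$ times the error of inverse-variance weighting, for an explicit function $\kappa$. The factor $\delta\kappa(\delta)^2$ is exact when the ratios are equal (Theorem 1).
2. *Complete removal of the noise.* For a common signal-to-noise ratio, weights that recover the true module exactly appear at a sharp threshold $\delta^\star$ (Theorem 2). A strong signal gives $\delta^\star=2$. Zero signal gives $\delta^\star=6$ when $r\ll d$, and $\delta^\star=3$ when $r=d/2$.
3. *Arbitrary modules from noise.* For all $1\le r<d$, with high probability, $O(rd)$ pure-noise tasks can be reweighted to make any given module optimal. This order is necessary (Theorem 4).

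The weights in our existence results depend on the module being targeted. They show that the lower bounds are sharp, but they are not estimators.

## 2 Three Regimes of Task Reweighting

After describing the model, we consider increasing numbers of tasks. All proofs are in Appendix A.

### 2.1 Modeling Setup

The $k$ tasks share covariates $X\in\mathbb R^{m\times d}$ of full column rank. The true module $B^\circ\in\mathbb R^{d\times r}$ is normalized so that $XB^\circ$ has orthonormal columns. The labels are
$$y_i=XB^\circ a_i+\varepsilon_i,\qquad a_i\sim\mathcal N(0,s_i\sigma_i^2I_r),\qquad \varepsilon_i\sim\mathcal N(0,\sigma_i^2I_m),$$
with all $a_i,\varepsilon_i$ independent. Here $\sigma_i>0$, and $s_i\ge0$ is the signal-to-noise ratio of task $i$. Given nonzero weights $\alpha\in\mathbb R_{\ge0}^k$, we minimize
$$\sum_{i=1}^k\frac{\alpha_i}{\sigma_i^2}\,\|XBA_i-y_i\|^2 \tag{1}$$
over the shared module $B\in\mathbb R^{d\times r}$ and the output modules $A_i\in\mathbb R^r$. The factors $\sigma_i^{-2}$ only reparametrize the weights, so that $\alpha=\mathbf 1$ is inverse-variance weighting.

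**Reduction to a principal subspace.** Put $n=d-r$. Let $U$ be an orthonormal basis of the column span of $X$ whose first $r$ columns are $XB^\circ$. Then
$$x_i:=U^\top y_i/\sigma_i=\big(\sqrt{1+s_i}\,u_i,\;v_i\big),$$
where the vectors $z_i=(u_i,v_i)\in\mathbb R^r\times\mathbb R^n$ are independent standard Gaussians. We identify a rank-$r$ module with the column span $S$ of $U^\top XB$. The truth is $S^\circ=\mathbb R^r\times\{0\}$.

Let $P_S$ be the projection onto $S$. Minimizing (1) over the $A_i$ leaves a constant minus $\operatorname{tr}(P_S\Gamma(\alpha))$, where
$$\Gamma(\alpha)=\sum_i\alpha_ix_ix_i^\top .$$
Thus $S$ is *optimal* exactly when it is a top-$r$ eigenspace of $\Gamma(\alpha)$, as in Wu et al. (2020, Section 2.4). We say that $\alpha$ *selects* $S$ if $S$ is the only optimal subspace.

**Problem statement.** Let $\operatorname{err}(S)=\operatorname{tr}((I-P_S)P_{S^\circ})$. Divided by $r$, this is the fraction of a new task's expected signal energy that $S$ cannot represent. Let $\operatorname{err}(\alpha)$ be the smallest error of a subspace that is optimal for $\alpha$. We ask how small $\operatorname{err}(\alpha)$ can be, and which subspaces can be selected.

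**Notations.** We write $x_+=\max(x,0)$, and "whp" means with probability tending to one. For $g\sim\mathcal N(0,1)$ and $a,b\ge0$, let
$$\Psi(a,b)=\big(\mathbb E(ag+b)_+^2\big)^{1/2}.$$
This function is homogeneous and convex. It is nondecreasing and 1-Lipschitz in each argument. Our asymptotic results take $d\to\infty$ with
$$r\le d/2,\qquad \log d=o(r),\qquad r/n\to\rho\in[0,1],\qquad k/(rn)\to\delta\in(0,\infty). \tag{2}$$

### 2.2 Reducing the Noise

**Example.** Let $d=2$, $r=1$, $x_1=(1,t)$ and $x_2=(1,-2t)$, with $t\ne0$. Equal weights give a nonzero error. The weights $(2,1)$ give $\Gamma=\operatorname{diag}(3,6t^2)$, which selects the truth if $t^2<1/2$. So reweighting can remove all the noise even when no task is clean.

**Theory.** In high dimensions such cancellation needs many tasks. For $\delta<2$, let $\kappa(\delta)>0$ solve $\delta\,\Psi(1,\kappa)^2=1$. For $\delta\ge2$, let $\kappa(\delta)=0$.

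**Theorem 1.** *Assume (2) with $\rho=0$. Suppose that $\min_i s_i\to\infty$ and that $\max_i s_i/\min_i s_i$ is bounded. Then, for every $\epsilon>0$, whp*
$$\inf_\alpha\frac{\operatorname{err}(\alpha)}{\operatorname{err}(\mathbf 1)}\;\ge\;\delta\kappa(\delta)^2-\epsilon\;\ge\;1-\delta-\epsilon .$$
*If all the $s_i$ are equal, the infimum converges in probability to $\delta\kappa(\delta)^2$.*

The factor is about $0.90$ at $\delta=0.1$ and about $0.22$ at $\delta=1$. It reaches zero at $\delta=2$.

**Algorithmic consequence.** In this regime, improving on inverse-variance weights by 10% requires at least about $rd/10$ tasks. This holds for the SVD-based rule of Wu et al. and for any replacement of it, whatever side information the replacement uses.

### 2.3 Removing the Noise

The example shows two requirements for exact recovery. The off-diagonal block of $\Gamma$ must vanish, and the signal block must then dominate the noise block. When the signal is weak, the second requirement raises the number of tasks needed.

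**Theory.** Let $\omega:[0,1]\to[-2,2]$ be the quantile function of the semicircle law of variance one. A *profile* $f=(f_0,f_1,f_2)$ consists of a number $f_0\ge0$ and bounded measurable functions $f_1,f_2\ge0$ on $[0,1]$ with $\int f_1=\int f_2$. Define
$$p(f)=\int f_1,\qquad w(f)=f_0+\sqrt\rho\int\omega f_1+\int\omega f_2,\qquad q(f)^2=f_0^2+2\int f_1^2+2\rho\int f_2^2 .$$
For $\tau<\infty$, set
$$\sqrt{\delta^\star(\rho,\tau)}=\sup_{q(f)>0}\frac{w(f)}{\Psi\big(q(f),\,\tau p(f)\big)}, \tag{3}$$
and set $\delta^\star(\rho,\infty)=2$.

**Theorem 2.** *Assume (2). Suppose that all $s_i$ equal $s$, and that $s\sqrt r\to\tau\in[0,\infty]$.*

*(a) If $\delta>\delta^\star(\rho,\tau)$, then whp some weights select $S^\circ$.*

*(b) If $\delta<\delta^\star(\rho,\tau)$, then whp there are no weights for which $S^\circ$ is optimal.*

The threshold is explicit in the main cases.

**Proposition 3.** *For $\rho\in[0,1]$, the threshold is nonincreasing in $\tau$ and lies in $[2,6]$. It equals $2$ exactly when $\tau\ge\sqrt{2\pi}\,(1+\sqrt\rho)$. For finite $\tau$ and for $\rho>0$, respectively,*
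$$\delta^\star(0,\tau)=\sup_{p\ge0}\frac{(1+2p)^2}{\Psi(\sqrt{1+2p^2},\tau p)^2},$$
$$\delta^\star(\rho,0)=2+\min_{a\in\mathbb R}\Big[\int(\sqrt\rho\,\omega+a)_+^2+\frac1\rho\int(\omega-a)_+^2\Big].$$
*In particular, $\delta^\star(0,0)=6$ and $\delta^\star(1,0)=3$.*

For unequal $s_i$, conclusion (a) still holds when $\delta>\delta^\star(\rho,0)$, and conclusion (b) when $\delta<2$. See Appendix A.6.

**Algorithmic consequence.** When $\log d\ll r\ll d$, exact recovery takes about $2rd$ tasks if the labels are almost noiseless, and about $6rd$ tasks if they are pure noise. Label quality therefore changes the requirement by only a factor of three. The existence of good weights is not evidence that the tasks carry information.

### 2.4 Producing Any Module from Noise

When $s=0$, rotation invariance lets any fixed subspace play the role of $S^\circ$. At the cost of a constant factor, one set of tasks serves all subspaces, at every capacity.

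**Theorem 4.** *There are absolute constants $C,c>0$ such that the following holds for all $1\le r<d$ when all $s_i=0$.*

*(a) If $k\ge Crd$, then with probability at least $1-2e^{-ck}$, every $r$-dimensional subspace is selected by some weights.*

*(b) A fixed subspace is optimal for some weights with probability at most $\Pr[\operatorname{Bin}(k-1,\tfrac12)\ge r(d-r)]$.*

**Algorithmic consequence.** In the regime of (a), optimizing any validation criterion over the weights is equivalent to optimizing it over the shared subspace itself. For example, take $r=1$ and $Cd$ noise tasks. Tuning their weights and one output scalar fits arbitrary labels on any $d$ linearly independent validation inputs.

## 3 Related Work

**Task weighting.** Our starting point is the spectral description and the weighting rule of Wu et al. (2020). Hu et al. (2023) show that weighting need not reach the whole Pareto front of linear multi-task learning. Hong et al. (2023) find the optimal weights for heteroscedastic PCA of fixed rank, among weights determined by the signal and noise variances. Cai et al. (2026) obtain sharp rates for estimating a shared subspace. These results do not bound the estimation error of weights that depend on the realized noise. To our knowledge, Theorems 1 and 2 are the first sharp results for such weights.

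**Random feasibility problems.** Theorem 4(b) is an application of Wendel's (1962) theorem, which explains the constant 2. The function $\kappa$ is Gardner's (1988) perceptron margin. Deriving it from Gordon's inequality follows Stojnic (2013). The constant 6 is twice the constant in the $3rd$ threshold for recovering a positive semidefinite matrix of rank $r$. Abbasi et al. (2019) study that threshold for quadratic equality measurements. Our problem instead has nonnegative weights, an eigenvalue ordering constraint, and a signal that moves the threshold.

The closest work technically is on ellipsoid fitting. Bandeira and Maillard (2025) located the threshold for approximate fitting. Proofs of the exact threshold include those of Misiakiewicz and Wen (2026), de la Cerda et al. (2026), and Koehler and Sohn (2026). We follow the Gaussian-equivalence strategy of this literature, and we do not claim as new the device of separating a low-rank part before replacing the rest by a Gaussian. Those problems have order $d^2$ constraints. Ours may have far fewer, so we first compress certificates to rank $O(r)$ while preserving their signs and traces.

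**Other techniques.** The compression is Maurey's empirical method. The replacement lemma is a Lindeberg argument in the spirit of Hu and Lu (2023) and Montanari and Saeed (2022). Theorem 4(a) uses Mendelson's small-ball method, as applied to rank-one measurements by Kueng et al. (2017).

## 4 Conclusions and Future Work

In the Gaussian linear model, the power of task reweighting changes at order $rd$ tasks. Far below this scale, under the assumptions of Theorem 1, inverse-variance weights are nearly optimal even against an oracle. A constant factor above it, weights can produce any module from noise.

We have not determined the sharp constants for bounded $r$, the best constant in Theorem 4(a), or the analogue of Theorem 1 at bounded signal-to-noise ratio. Extensions to task-specific covariates and to ReLU modules also remain open.

## A Missing Details of Section 2

Section A.1 collects tools. Section A.2 proves that good weights exist, and Section A.3 constructs certificates that rule them out. Sections A.4–A.6 deduce the results of Section 2.

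**Notations.** We write every symmetric $d\times d$ matrix in blocks,
$$Z=\begin{pmatrix}Z_1&Z_0^\top\\ Z_0&Z_2\end{pmatrix},\qquad Z_1\in\mathbb R^{r\times r}.$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Put
$$\nu(Z)=\sqrt2\,\|Z\|_F,\qquad M(\alpha)=\sum_i\alpha_iz_iz_i^\top,\qquad W_i=z_iz_i^\top-I,\qquad \ell(x)=\min(x_+,1).$$
Let $G,G^{(1)},\dots,G^{(k)}$ be independent symmetric Gaussian matrices with $\langle G,Z\rangle\sim\mathcal N(0,\nu(Z)^2)$. They have the same covariance as $W_i$. Write $\mathcal GZ=(\langle G^{(i)},Z\rangle)_{i\le k}$.

Constants $C,c$ may depend on fixed parameters such as $\delta$. They do not depend on the accuracy parameters $\epsilon,\epsilon_0,\zeta$.

### A.1 Tools

We use the following known facts. For (F3) and (F4), see Vershynin (2018).

**(F1)** Diagonalizing $Z$ gives $\langle W_i,Z\rangle\overset d=\sum_j\lambda_j(g_j^2-1)$. Its $L^p$ norm is at most $Cp\,\nu(Z)$. A centered variable $\xi$ with variance bounded below and fourth moment bounded above has $\mathbb E\ell(\xi)\ge c$.

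**(F2)** By the semicircle law and convergence of the extreme eigenvalues, the increasingly ordered eigenvalues of $G_1/\sqrt r$ and of $-G_2/\sqrt n$, viewed as step functions on $[0,1]$, converge uniformly to $\omega$ in probability. Whp, $\|G\|\le3\sqrt d$ and $\|G_0\|_F=(1+o(1))\sqrt{rn}$.

**(F3)** The following norm and covering bounds hold.

- For $k\ge d$ and deterministic $|c_i|\le1$, we have $\mathbb E\|\sum_ic_iW_i\|\le C\sqrt{kd}$.
- $\|\sum_{i\le j}u_iu_i^\top\|^{1/2}$ exceeds $\sqrt j+\sqrt r+t$ with probability at most $e^{-t^2/2}$.
- Given $R$, whp every $\Delta$ of rank at most $R$ satisfies $\|\mathcal G\Delta\|_2\le C(\sqrt k+\sqrt{Rd})\,\nu(\Delta)$.
- In either $\nu$ or the operator norm, a bounded set of matrices of rank at most $R$ can be partitioned into $(C/\epsilon)^{CRd}$ sets of diameter at most $\epsilon$.

**(F4)** Let $\phi:\mathbb R\to[0,1]$ be 1-Lipschitz and $k\ge d$. By symmetrization, contraction, (F3) and McDiarmid's inequality, with probability at least $1-2e^{-2kt^2}$,
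$$\sup_{\|Z\|_*\le\Lambda}\Big|\frac1k\sum_i\phi(\langle W_i,Z\rangle)-\mathbb E\phi(\langle W_1,Z\rangle)\Big|\le C\Lambda\sqrt{d/k}+t .$$
The same holds with $z_iz_i^\top$ in place of $W_i$.

**(F5)** (Gordon, 1988; see Thrampoulidis et al., 2015.) Let the vectors $a_x,b_y$ and the numbers $\psi(x,y)$ depend continuously on indices in compact sets. For a standard Gaussian matrix $\mathbf A$ and independent standard Gaussian vectors $g,g'$,
$$\Pr\Big[\min_x\max_y\big(b_y^\top\mathbf Aa_x+\psi\big)<t\Big]\le2\Pr\Big[\min_x\max_y\big(\|a_x\|\langle g,b_y\rangle+\|b_y\|\langle g',a_x\rangle+\psi\big)\le t\Big].$$

**(F6)** (Adamczak et al., 2011, Theorem 3.3 and (3.9).) Let $\mathbf A$ have $k$ independent centered columns on the sphere of radius $\sqrt N$ in $\mathbb R^N$, with uniformly subexponential one-dimensional marginals. Let $j\le\min(k,N)$. With probability at least $1-Ce^{-c\sqrt j}$, all $j$-sparse unit vectors $\beta$ satisfy
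$$\Big|\frac{\|\mathbf A\beta\|_2^2}{N}-1\Big|\le C\sqrt{j/N}\,\log\frac{ek}{j\sqrt{j/N}} .$$

Our first lemma replaces $W_i$ by $G^{(i)}$ when the test matrices have small operator norm.

**Lemma 5.** *Let $\mathcal Y$ be a deterministic set of at most $e^{Kk}$ symmetric matrices with $\nu(Y)\le K$ and $\|Y\|\le\eta$. Let $\phi_1,\dots,\phi_k$ be locally Lipschitz, with $0\le\phi_i(x)\le K(1+x^2)$ and $|\phi_i'(x)|\le K(1+|x|)$. Then*
$$\mathbb E\min_{Y\in\mathcal Y}\frac1k\sum_i\phi_i(\langle W_i,Y\rangle)-\mathbb E\min_{Y\in\mathcal Y}\frac1k\sum_i\phi_i(\langle G^{(i)},Y\rangle)\longrightarrow0$$
*as $\eta\to0$ with $K$ fixed, uniformly in everything else.*

*Proof.* Replace each minimum by $-\frac1{\beta k}\log\sum_Y\exp(-\beta\sum_i\phi_i)$. This changes it by at most $K/\beta$. Now exchange $W_i$ for $G^{(i)}$, one index at a time. Given the other matrices, one exchange changes the expectation by at most
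$$\frac1{\beta k}\big|\mathbb E\log Q(W_i)-\mathbb E\log Q(G)\big|,\qquad Q(A)=\int e^{-\beta\phi_i(\langle A,Y\rangle)}\,d\mu(Y),$$
where $\mu$ is a probability measure on $\mathcal Y$. It suffices to show that the difference of expectations vanishes uniformly for fixed $\beta$, and then to let $\beta\to\infty$.

Fix an integer $j$, and take any sequence of tuples $(Y^1,\dots,Y^j)$ with $\eta\to0$. Along a subsequence, the common covariance of $(\langle W_i,Y^l\rangle)_l$ and $(\langle G,Y^l\rangle)_l$ converges. By (F1), Lyapunov's theorem and the Cramér–Wold device, both vectors then have the same Gaussian limit. The functions $\prod_le^{-\beta\phi_i(x_l)}$ are bounded and locally equi-Lipschitz. Integrating over $\mu^{\otimes j}$ therefore gives $\mathbb EQ(W_i)^j-\mathbb EQ(G)^j\to0$ uniformly.

Since $Q\in(0,1]$, polynomial approximation gives the same conclusion for $\min(-\log Q,t)$, for each fixed $t$. By Jensen's inequality, $0\le-\log Q\le\beta\int\phi_i\,d\mu$. The right side has bounded second moment by (F1). Truncation at $t$ thus costs $O_{\beta,K}(1/t)$, and we let $t\to\infty$. ∎

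**Lemma 6.** *For $N\succeq0$ and $j\ge1$, there is a random matrix $N'\succeq0$ of rank at most $j$ with $\operatorname{tr}N'=\operatorname{tr}N$ such that, for all symmetric $A$,*
$$\mathbb E\|N'-N\|_F^2\le\frac{(\operatorname{tr}N)^2}{j},\qquad \mathbb E\langle A,N'-N\rangle^2\le\frac2j\|N^{1/2}AN^{1/2}\|_F^2,$$
$$\mathbb E\|N'\|\le C\Big(\|N\|+\frac{\operatorname{tr}N}{j}\Big).$$

*Proof.* In an eigenbasis of $N$, let $\Xi$ have $j$ columns of independent random signs. Put $N'=N^{1/2}\Xi\Xi^\top N^{1/2}/j$. Its diagonal equals that of $N$. Its entries above the diagonal are centered and uncorrelated, with variances $\lambda_a\lambda_b/j$. This gives all claims but the last. Comparing signs with Gaussians and applying Chevet's inequality gives $\mathbb E\|N^{1/2}\Xi\|^2\le C(\operatorname{tr}N+j\|N\|)$. ∎

Next, weights that nearly cancel the noise must be spread over many tasks.

**Lemma 7.** *Under (2), whp every $\alpha\in\mathbb R^k$ satisfies $\sqrt k\,\|\alpha\|_2\le C(\|M_0(\alpha)\|_F+\|\alpha\|_1)$.*

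*Proof.* Let $\mathbf A$ have columns $\sqrt{rn}\,v_iu_i^\top/(\|v_i\|\|u_i\|)$. Gaussian lengths and directions are independent. Hence, for $p\ge2$, the $L^p$ norms of the marginals of a column are at most those of $v_iu_i^\top$, which are $O(p)$ by (F1). By (F6), whp $\mathbf A/\sqrt{rn}$ preserves squared norms within a factor $1\pm\frac12$ on $j$-sparse vectors, where $j=\lfloor ck\rfloor$.

Split any $\beta$ into blocks of size $j$ in decreasing order of magnitude. The Euclidean norms of all blocks after the first sum to at most $\|\beta\|_1/\sqrt j$. The triangle inequality then gives
$$\|\beta\|_2\le C\big(\|\mathbf A\beta\|_2/\sqrt{rn}+\|\beta\|_1/\sqrt j\big).$$
Take $\beta_i=\alpha_i\|u_i\|\|v_i\|/\sqrt{rn}$, so that $\mathbf A\beta=M_0(\alpha)$. Since $\log k=o(r)$, whp all the multipliers $\|u_i\|\|v_i\|/\sqrt{rn}$ lie in $[\frac12,2]$. ∎

In the last lemma, part (a) is the Davis–Kahan bound. Part (b) is a version of the classical comparison between total and ordinary least squares.

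**Lemma 8.** *Let $S$ be a top-$r$ eigenspace of $\Gamma\succeq0$, and let $e=\operatorname{err}(S)$.*

*(a) If $\lambda_{\min}(\Gamma_1)>\|\Gamma_2\|$, then $\sqrt e\le\|\Gamma_0\|_F/(\lambda_{\min}(\Gamma_1)-\|\Gamma_2\|)$.*

*(b) If $e\le\frac12$, then $\Gamma_0=T\Gamma_1$ for some $T$ with $\|T\|_F^2\le e/(1-e)$.*

*Proof.* Let the columns of $\binom{Q}{Q'}$ form an orthonormal eigenbasis of $S^\perp$, with diagonal eigenvalue matrix $\Lambda$. Then $\|Q\|_F^2=e$, the singular values of $Q'$ lie in $[\sqrt{(1-e)_+},1]$, and
$$\Gamma_0^\top Q'=Q\Lambda-\Gamma_1Q .$$
By interlacing, $\Lambda\preceq\|\Gamma_2\|I$. Reading the identity column by column gives (a).

For (b), let $\lambda$ be the $r$-th largest eigenvalue of $\Gamma$. Then $0\preceq\Lambda\preceq\lambda I$. Also $\Gamma\succeq\lambda P_S$, so $\Gamma_1\succeq\lambda I/2$. If $\lambda>0$, the right side of the identity is $\Gamma_1E$, where the $j$-th column of $E$ is $(\Lambda_{jj}\Gamma_1^{-1}-I)$ times that of $Q$. Each of these multipliers has norm at most one. If $\lambda=0$, take $E=-Q$. In both cases $\|E\|_F^2\le e$, and $T=(EQ'^{-1})^\top$ works. ∎

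### A.2 Existence of Weights

For $\gamma\ge0$, define $\delta_\gamma(\rho,\tau)$ by (3) with $\tau p(f)+\gamma f_0$ in place of $\tau p(f)$. Thus $\delta_0=\delta^\star$. The next statement involves only the $z_i$, so $s$ is a free parameter in it.

**Proposition 9.** *Assume (2). Let $s\ge0$ satisfy $s\sqrt r\to\tau<\infty$, and let $\delta>\delta_\gamma(\rho,\tau)$. Then whp some $\alpha\ge0$ satisfies*
$$M_1(\alpha)\succ I,\qquad M_2(\alpha)\prec(1+s)I,\qquad\|M_0(\alpha)\|_F\le\gamma. \tag{4}$$

*Proof.* We show that no matrix separates the cone $\{M(\alpha):\alpha\ge0\}$ from the convex set defined by (4).

**Step 1: separation.** If the two sets are disjoint, some $Z\neq0$ has $z_i^\top Zz_i\le0$ for all $i$, and $\langle Z,M\rangle\ge0$ for every $M$ satisfying (4). The second property forces
$$Z_1\succeq0,\qquad Z_2\preceq0,\qquad\operatorname{tr}Z\ge s|\operatorname{tr}Z_2|+2\gamma\|Z_0\|_F. \tag{5}$$
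The $u_i$ span $\mathbb R^r$ almost surely, so $(Z_0,Z_2)\ne0$. Multiplying $Z_1$ by a suitable number in $[0,1]$ gives equality in the trace condition and preserves $z_i^\top Zz_i\le0$.

Let $\mathcal D$ be the set of matrices satisfying (5) with equality in the trace condition. It suffices to prove that whp
$$\inf_{Z\in\mathcal D,\ \nu(Z)=1}\ \frac1k\sum_i\ell(z_i^\top Zz_i)>0. \tag{6}$$
On $\mathcal D$ we have $|\operatorname{tr}Z_2|\le\operatorname{tr}Z_1\le\sqrt{r/2}\,\nu(Z)$. Hence $0\le\operatorname{tr}Z\le C\nu(Z)$.

**Step 2: reduction to low rank.** Fix a small $\epsilon>0$. Put $j=\lceil r/\epsilon^2\rceil$, $R=2r+j$, and
$$\mathcal D'=\{Z\in\mathcal D:\ \operatorname{rank}Z\le R,\ \tfrac12\le\nu(Z)\le2\}.$$
Whp $\|\frac1k\sum_iz_iz_i^\top\|\le2$. On this event, take any $Z$ as in (6), and replace $-Z_2$ by the matrix from Lemma 6. The resulting $Z'$ lies in $\mathcal D$ and has rank at most $R$. In expectation over the random signs,
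$$\mathbb E\,\nu(Z'-Z)\le\epsilon,\qquad\mathbb E\,\frac1k\sum_i|z_i^\top(Z'-Z)z_i|\le\sqrt{2/j}\cdot2|\operatorname{tr}Z_2|\le2\epsilon .$$
Some outcome makes both quantities at most $3\epsilon$. So the infimum in (6) is at least the corresponding infimum over $\mathcal D'$, minus $3\epsilon$.

**Step 3: a Gaussian width bound.** For $Z\in\mathcal D'$, write $Z=H+Y$, where $H$ collects the eigenvalues of magnitude above $r^{-1/4}$. Let $\Pi$ project onto the range of $H$, and let $b=\operatorname{tr}Z$. Then
$$\operatorname{rank}H\le2\sqrt r,\qquad\|H\|_*\le2r^{1/4},\qquad\|Y\|\le r^{-1/4}.$$
Put $\theta=\sqrt{\delta_\gamma/\delta}<1$. We claim that whp, uniformly over $\mathcal D'$,
$$\langle G,Y\rangle\le\sqrt k\,\big(\theta\,\Psi(\nu(Y),b)+o(1)\big). \tag{7}$$

Let $f_0=2\min(\|Y_0\|_F,\|Z_0\|_F)$. Let $f_1$ be the increasing step function with the $r$ values $\sqrt r\,\lambda_l(Y_1)_+$. Let $f_2$ be the increasing step function with the $n$ values $(n/\sqrt r)\,\lambda_l(-Y_2)_+$.

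The negative parts of $Y_1$ and $-Y_2$, and the matrix $Y_0-Z_0$, each have nuclear norm at most $\|H\|_*$. Moreover $\|G\|\|H\|_*=o(\sqrt k)$. The trace inequality and (F2) therefore give
$$\langle G,Y\rangle\le\sqrt{rn}\,(w(f)+o(1)).$$
Both $\int f_1$ and $\int f_2$ equal $|\operatorname{tr}Z_2|/\sqrt r+o(1)$, because $b$ is bounded. Scaling down the function with the larger integral makes $f$ a profile and changes $w(f)$ by $o(1)$. By construction,
$$q(f)\le\nu(Y)+o(1),\qquad\tau p(f)+\gamma f_0\le b+o(1).$$
The definition of $\delta_\gamma$ now gives (7).

**Step 4: discretization.** Partition $\mathcal D'$ into classes. Within a class, $\Pi$ varies by at most $\epsilon^2$ in operator norm, $H$ by at most $\epsilon^2$ in $\nu$, and $b$ by at most $\epsilon$. By (F3), $(C/\epsilon)^{C\sqrt r\,d}=e^{o(k)}$ classes suffice.

In each class fix one member, with data $(\Pi_*,H_*,b_*)$. Choose an $\epsilon^2$-net, in $\nu$, among the matrices $Y$ of the class. Replace each net point $Y$ by $(I-\Pi_*)Y(I-\Pi_*)$, which moves it by at most $4\epsilon^2$. Call the resulting deterministic set $\mathcal Y$. It has the following properties.

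- Its size is $e^{O_\epsilon(k)}$.
- Each $Y\in\mathcal Y$ has $\|Y\|\le r^{-1/4}$, $\nu(Y)\le2$ and $\nu(H_*)^2+\nu(Y)^2\ge\frac15$.
- Each member of the class equals $H_*+Y+\Delta$ for some $Y\in\mathcal Y$, with $\nu(\Delta)\le6\epsilon^2$ and $\operatorname{rank}\Delta\le3R$. In particular $\|\Delta\|_*\le C\epsilon\sqrt r$.

The move of a net point also has nuclear norm at most $C\epsilon\sqrt r$. So (7) implies that whp
$$\langle G,Y\rangle\le\sqrt k\,\big(\theta\,\Psi(\nu(Y),b_*)+C\epsilon\big)\qquad\text{for all }Y\in\mathcal Y. \tag{8}$$

Put $\xi_i=\langle W_i,H_*\rangle$ and
$$F=\min_{Y\in\mathcal Y}\frac1k\sum_i\ell\big(b_*+\xi_i+\langle W_i,Y\rangle\big).$$
Apply (F4) to the matrices $\Delta$, with $\phi(x)=\min(|x|,1)$ and $t=\epsilon$. Together with Step 2, this shows that whp the infimum in (6) is at least the minimum of $F$ over all classes, minus $C\epsilon$.

**Step 5: a single class.** The variable $\xi_i$ depends only on $\Pi_*z_i$. The variables $\langle W_i,Y\rangle$ depend only on $(I-\Pi_*)z_i$. We may therefore condition on $\xi$ and apply Lemma 5. It gives $\mathbb EF=\mathbb EF^G+o(1)$ uniformly over the classes, where $F^G$ has $\langle G^{(i)},Y\rangle$ in place of $\langle W_i,Y\rangle$.

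For $\zeta\in(0,1)$, let
$$\mathcal A=\Big\{a\in\mathbb R^k:\sum_i\ell(b_*+\xi_i+a_i)\le\zeta^2k\Big\}.$$
Conditionally on $\xi$, apply (F5) to $\min_{Y,a}\max_{\|\lambda\|=1}\langle\lambda,\mathcal GY-a\rangle$, exhausting $\mathcal A$ by compact sets. With $g\sim\mathcal N(0,I_k)$, we obtain
$$\Pr[F^G\le\zeta^2]\le2\Pr\big[\exists Y\in\mathcal Y:\ \operatorname{dist}(\nu(Y)g,\mathcal A)\le\langle G,Y\rangle+1\big]. \tag{9}$$

If $a\in\mathcal A$, all but at most $\zeta k$ indices have $b_*+\xi_i+a_i\le\zeta$. At those indices, for any $t$,
$$|tg_i-a_i|\ge(tg_i+\xi_i+b_*)_+-\zeta .$$
Let $Q_t$ be the $L^2$ norm of $(tg_1+\xi_1+b_*)_+$. By (F1) and Chebyshev's inequality, whp the empirical fourth moments of $g$ and $\xi$ are bounded, and the empirical version of $Q_t$ is within $o(1)$ of $Q_t$. This is uniform in $t\in[0,2]$ by Lipschitz continuity. By Cauchy–Schwarz, the exceptional indices contribute Euclidean norm at most $C\zeta^{1/4}\sqrt k$. Hence whp
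$$\operatorname{dist}(tg,\mathcal A)\ge\sqrt k\,(Q_t-C\zeta^{1/4})\qquad\text{for all }t\in[0,2].$$

Jensen's inequality gives $Q_t\ge\Psi(t,b_*)$. Since $b_*\ge0$, (F1) gives $Q_{\nu(Y)}\ge c$ on $\mathcal Y$. Combining these with (8),
$$\operatorname{dist}(\nu(Y)g,\mathcal A)-\langle G,Y\rangle\ge\sqrt k\,\big((1-\theta)c-C\zeta^{1/4}-C\epsilon\big).$$
For small $\zeta$ and $\epsilon$, the probability in (9) thus tends to zero uniformly over the classes. So $\mathbb EF\ge\zeta^2-o(1)$.

**Step 6: all classes.** Changing one $z_i$ changes $F$ by at most $1/k$. McDiarmid's inequality gives $\Pr[F\le\zeta^2/2]\le e^{-\zeta^4k/8}$ for large $d$. There are $e^{o(k)}$ classes, so whp the infimum in (6) is at least $\zeta^2/2-C\epsilon$. Fixing $\zeta$ first and then $\epsilon$ makes this positive. ∎

### A.3 Existence of Certificates

**Proposition 10.** *Assume (2). Fix a profile $f$ with $q(f)=1$ and $w(f)>0$, and write $p=p(f)$. Let $s\ge0$, with $s\to0$ if $p>0$. Let $b_1,\dots,b_k\ge0$ be deterministic and uniformly bounded, with*
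$$\limsup\frac\delta k\sum_i\Psi(1,b_i)^2<w(f)^2 .$$
*Then there is a constant $L$ such that, for every $\epsilon_0>0$, whp some $Z$ satisfies*
$$Z_1\succeq0,\qquad Z_2\preceq0,\qquad\operatorname{tr}Z_1=(1+s)p\sqrt r,\qquad\operatorname{tr}Z_2=-p\sqrt r, \tag{10}$$
$$\nu(Z)\le1+\epsilon_0,\qquad\|Z\|\le L/\sqrt r,\qquad\sum_i(\langle W_i,Z\rangle+b_i)_+^2\le\epsilon_0k .$$

*Proof.* We may assume $\epsilon_0\le1$. Let $\mathcal Z(t,L)$ be the compact convex set given by (10), $\nu(Z)\le t$ and $\|Z\|\le L/\sqrt r$. We first solve the Gaussian problem and then transfer the solution.

**The Gaussian problem.** Build a matrix $Z^G$ from $G$ as follows, ordering all eigenvectors by increasing eigenvalue.

- $Z^G_0=f_0G_0/(2\|G_0\|_F)$.
- $Z^G_1$ has the eigenvectors of $G_1$, with eigenvalues $(1+s)\sqrt r\int_{(l-1)/r}^{l/r}f_1$.
- $-Z^G_2$ has the eigenvectors of $-G_2$, with eigenvalues $\sqrt r\int_{(l-1)/n}^{l/n}f_2$.

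Then (10) holds, and $\nu(Z^G)$ is deterministic and at most $1+o(1)$. By (F2), whp $\|Z^G\|\le L_0/\sqrt r$ for a constant $L_0$, and $\langle G,Z^G\rangle=\sqrt{rn}\,(w(f)+o(1))$.

Apply (F5) to
$$\Phi=\min_{\alpha\ge0,\ \|\alpha\|_2=1}\ \ \max_{Z\in\mathcal Z(1+\epsilon_0/2,\,L_0)}\ -\langle\alpha,\mathcal GZ+b\rangle .$$
The comparison objective is $\langle G,Z\rangle-\langle\alpha,\nu(Z)g+b\rangle$. Choosing $Z=Z^G$ bounds its min–max value below by
$$\langle G,Z^G\rangle-\|(\nu(Z^G)g+b)_+\|_2 .$$
By the hypothesis and the law of large numbers, this is positive whp. Hence $\Phi\ge0$ whp. Rescale $\alpha$ to the simplex and apply the minimax theorem. We obtain one $Z\in\mathcal Z(1+\epsilon_0/2,L_0)$ with $\mathcal GZ+b\le0$ in every coordinate.

**The transfer.** Fix $\epsilon$ much smaller than $\epsilon_0$. Put $j=\lceil r/\epsilon^2\rceil$ and $R=2r+j$. Apply Lemma 6 to $N=-Z_2$, obtaining a matrix $Z'$ of rank at most $R$ that satisfies (10).

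By (F3), whp $\sum_i(x^\top G^{(i)}y)^2\le Ck$ for all unit vectors $x,y$. Expanding in an eigenbasis of $N$ gives, in expectation over the random signs,
$$\mathbb E\|\mathcal G(Z'-Z)\|_2^2\le Ck(\operatorname{tr}N)^2/j\le C\epsilon^2k .$$
By Markov's inequality and the other two bounds of Lemma 6, some outcome has $Z'\in\mathcal Z(1+\epsilon_0,L)$ and $\|\mathcal G(Z'-Z)\|_2\le C\epsilon\sqrt k$. Here $L$ does not depend on $\epsilon$ or $\epsilon_0$.

Let $\mathcal Y$ be a deterministic $\epsilon^2$-net of the members of $\mathcal Z(1+\epsilon_0,L)$ that have rank at most $R$. Its size is $e^{O_\epsilon(k)}$. By (F3), rounding $Z'$ to the net changes $\mathcal GZ'$ by at most $C\epsilon\sqrt k$. So whp
$$\min_{Y\in\mathcal Y}\frac1k\sum_i(\langle G^{(i)},Y\rangle+b_i)_+^2\le C\epsilon^2 .$$
This minimum has bounded second moment, by comparison with any fixed $Y$. Its expectation is therefore at most $C\epsilon^2+o(1)$. By Lemma 5, the same holds with $W_i$ in place of $G^{(i)}$.

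Since $\epsilon$ is arbitrary, the expected minimum over all of $\mathcal Z(1+\epsilon_0,L)$ tends to zero. Markov's inequality completes the proof. ∎

### A.4 Proofs of Proposition 3 and Theorem 2

*Proof of Proposition 3.* Monotonicity follows from that of $\Psi$. The profile $(1,0,0)$ gives $\delta^\star\ge2$.

For $a>0$, the convex function $b\mapsto\Psi(a,b)$ has derivative $1/\sqrt\pi$ at zero. Since $q(f)\ge f_0$, every profile satisfies
$$\Psi(q,\tau p+\gamma f_0)\ge f_0\Psi(1,\gamma)+\tau p/\sqrt\pi,\qquad w\le f_0+2(1+\sqrt\rho)\,p .$$
Consequently,
$$\delta_\gamma(\rho,\tau)\le\Psi(1,\gamma)^{-2}\qquad\text{whenever }\ \tau\ge2\sqrt\pi\,(1+\sqrt\rho)\,\Psi(1,\gamma). \tag{11}$$
Taking $\gamma=0$ gives $\delta^\star=2$ for $\tau\ge\sqrt{2\pi}(1+\sqrt\rho)$.

For smaller $\tau$, take $f_0=1$ and $f_1=f_2=(p/\epsilon)\mathbf 1_{[1-\epsilon,1]}$. As $p\to0$, the ratio in (3) is at least
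$$\sqrt2\,\Big(1+p\big[(1+\sqrt\rho)\,\omega(1-\epsilon)-\tau\sqrt{2/\pi}\,\big]-O_\epsilon(p^2)\Big).$$
The bracket is positive for small $\epsilon$, so $\delta^\star>2$.

If $\rho=0$, then for given $p$ it is best to take $f_1$ constant and to concentrate $f_2$ near $1$. This gives the first formula. At $\tau=0$ its maximum is $6$, attained at $p=1$.

Let $\rho>0$ and $\tau=0$, so that $\Psi(q,0)=q/\sqrt2$. For any $a$, Cauchy–Schwarz gives
$$w(f)=f_0+\int(\sqrt\rho\,\omega+a)f_1+\int(\omega-a)f_2\le q(f)\sqrt{D(a)},$$
where
$$D(a)=1+\frac12\int(\sqrt\rho\,\omega+a)_+^2+\frac1{2\rho}\int(\omega-a)_+^2 .$$
At a minimizer of $D$, the equation $D'(a)=0$ says that $\big(1,\frac12(\sqrt\rho\,\omega+a)_+,\frac1{2\rho}(\omega-a)_+\big)$ is a profile. This profile attains equality, so $\delta^\star=2\min D$.

For $\rho=1$ the minimizer is $a=0$, which gives $3$. In general, the choice $a=2-\rho$ gives $\delta^\star\le2+(2-\rho)^2+2\rho\le6$. ∎

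*Proof of Theorem 2.* The blocks of $\Gamma(\alpha)$ are $(1+s)M_1$, $\sqrt{1+s}\,M_0$ and $M_2$. Thus $S^\circ$ is optimal exactly when
$$M_0=0,\qquad(1+s)\lambda_{\min}(M_1)\ge\|M_2\|. \tag{12}$$
It is selected when the inequality is strict.

For (a), apply Proposition 9 with $\gamma=0$. If $\tau=\infty$, apply it with the smaller parameter $2\sqrt{2\pi/r}$ in place of $s$. The threshold for that parameter is $2$.

For (b), choose a profile with $q(f)=1$ and a number $\mu>0$ such that $\sqrt\delta\,\Psi(1,\tau p+2\mu)<w(f)$. If $\tau=\infty$, take $f=(1,0,0)$ and read $\tau p$ as zero. Let $Z$ come from Proposition 10 with all $b_i=\tau p+2\mu$. For large $d$, we have $\operatorname{tr}Z=sp\sqrt r\le\tau p+\mu$. Hence
$$z_i^\top Zz_i\le-\mu+e_i,\qquad\text{where }\ \|e\|_2\le\sqrt{\epsilon_0k}.$$

Suppose that $\alpha\ge0$ satisfies (12), and normalize $\|\alpha\|_1=1$. By (10) and (12),
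$$\langle M(\alpha),Z\rangle\ge\lambda_{\min}(M_1)\big(\operatorname{tr}Z_1+(1+s)\operatorname{tr}Z_2\big)=0 .$$
Lemma 7 gives $\|\alpha\|_2\le C/\sqrt k$, so also $\langle M(\alpha),Z\rangle\le-\mu+C\sqrt{\epsilon_0}$. For small $\epsilon_0$ this is a contradiction. ∎

### A.5 Proof of Theorem 1

Write $\kappa=\kappa(\delta)$. For $\delta<2$ we have $1=\delta\Psi(1,\kappa)^2\le\delta(1+\kappa^2)$. Thus $\delta\kappa^2\ge1-\delta$, which is also trivially true for $\delta\ge2$.

Let $\bar s=\frac1k\sum_i(1+s_i)$ and $h_i=\sqrt{(1+s_i)/\bar s}$. The $h_i$ lie between positive constants, and $\sum_ih_i^2=k$. With products of vectors taken entrywise,
$$\Gamma_1=\bar s\,M_1(\alpha h^2),\qquad\Gamma_0=\sqrt{\bar s}\,M_0(\alpha h),\qquad\Gamma_2=M_2(\alpha).$$

**Inverse-variance weights.** Take $\alpha=\mathbf 1/k$. By (F3), whp $\|M_1(\alpha h^2)-I\|=o(1)$ and $\|M_2(\alpha)\|\le2$. Given the $u_i$, the $n$ rows of $M_0(\alpha h)$ are independent Gaussians with covariance $M_1(\alpha h^2)/k$. So $\|M_0(\alpha h)\|_F^2\to1/\delta$. The two parts of Lemma 8 give
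$$\bar s\cdot\operatorname{err}(\mathbf 1)\to1/\delta\qquad\text{in probability.} \tag{13}$$

**Two uniform estimates.** Since $\rho=0$, we have $r=o(\sqrt k)$. We claim that for each $\epsilon>0$, whp every $\beta\ge0$ with $\|\beta\|_1=1$ satisfies
$$\|M_1(\beta)\|\le C_\epsilon+\epsilon\sqrt k\,\|\beta\|_2,\qquad\|M_1(\beta)-I\|_F\le o(\sqrt{kr})\,\|\beta\|_2 . \tag{14}$$

By (F3) and a union bound, whp every set $J$ of $j\ge1$ indices has $\|\sum_{i\in J}u_iu_i^\top\|\le C(r+j\log(ek/j))$. Sort $\beta$ in decreasing order. Summation by parts, together with $j\log(ek/j)\le\sum_{i\le j}\log(ek/i)$, gives
$$\|M_1(\beta)\|\le Cr\|\beta\|_2+C\sum_i\beta_{(i)}\log(ek/i).$$
Fix $t\in(0,1)$. The terms of the sum with $i>tk$ contribute at most $\log(e/t)$. The others contribute at most $\sqrt k\,\|\beta\|_2\,(\int_0^t\log^2(e/x)\,dx)^{1/2}$. A small $t$ gives the first estimate.

For the second, the symmetric matrices $V_i=u_iu_i^\top-I$ have covariance $2\,\mathrm{Id}$. By independence,
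$$\mathbb E\Big\|\sum_i(V_i\otimes V_i-2\,\mathrm{Id})\Big\|_F^2\le k\,\mathbb E\|V_1\|_F^4\le Ckr^4 .$$
So the map $\beta\mapsto\sum_i\beta_iV_i$ has squared norm at most $2k+O_P(\sqrt k\,r^2)=o_P(kr)$. This proves (14).

**The lower bound.** We may assume $\delta<2$. Fix $0<b<\kappa$. The function $x\mapsto\Psi(1,b\sqrt x)^2$ has derivative $b\,\mathbb E(g/\sqrt x+b)_+$, which is nonincreasing in $x$. By concavity,
$$\frac\delta k\sum_i\Psi(1,bh_i)^2\le\delta\,\Psi(1,b)^2<1 .$$
Apply Proposition 10 with $f=(1,0,0)$ and $b_i=bh_i$. By (10), $Z_1$ and $Z_2$ vanish. Hence
$$2v_i^\top Z_0u_i\le-bh_i+e_i,\qquad\|e\|_2\le\sqrt{\epsilon_0k},\qquad2\|Z_0\|_F\le1+\epsilon_0,\qquad\|Z_0\|\le L/\sqrt r. \tag{15}$$

Consider any $\alpha$ with $\bar s\operatorname{err}(\alpha)\le\kappa^2$. Normalize it so that $\beta=\alpha h^2$ has $\|\beta\|_1=1$. By Lemma 8(b),
$$M_0(\alpha h)=TM_1(\beta),\qquad\|T\|_F^2\le(1+o(1))\,\bar s\operatorname{err}(\alpha)\le C .$$
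Lemma 7, applied to $\alpha h$, gives $\sqrt k\,\|\beta\|_2\le C(1+\|M_1(\beta)\|)$. The first estimate in (14), with one sufficiently small fixed $\epsilon$, then gives $\sqrt k\,\|\beta\|_2\le C$. The second gives $\|M_1(\beta)-I\|_F=o(\sqrt r)$.

Multiply the first inequality in (15) by $\alpha_ih_i$ and sum over $i$:
$$b-C\sqrt{\epsilon_0}\;\le\;-2\langle M_0(\alpha h),Z_0\rangle\;=\;-2\langle T,Z_0M_1(\beta)\rangle\;\le\;(1+\epsilon_0+o(1))\,\|T\|_F .$$
All these estimates are uniform in $\alpha$. Since $b<\kappa$ and $\epsilon_0>0$ are arbitrary, $\inf_\alpha\bar s\operatorname{err}(\alpha)\ge\kappa^2-o_P(1)$. With (13), this is the lower bound.

**Sharpness.** Let all $s_i$ be equal, so that $h=\mathbf 1$. Fix $\gamma>\kappa$, which implies $\delta>\Psi(1,\gamma)^{-2}$. By (11), Proposition 9 applies with its parameter $s$ set to $2\sqrt{\pi/r}\,\Psi(1,\gamma)$. Whp it gives weights with $M_1\succ I$, $M_2\prec2I$ and $\|M_0\|_F\le\gamma$. By Lemma 8(a), these weights satisfy
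$$\bar s\operatorname{err}(\alpha)\le\frac{\gamma^2\bar s^2}{(\bar s-2)^2}\longrightarrow\gamma^2 .$$
Letting $\gamma\downarrow\kappa$ and using (13) completes the proof. ∎

### A.6 Proof of Theorem 4 and Extension to Unequal Noise

*Proof of Theorem 4.* Suppose that some subspace $S$ is not selected by any weights. Apply the separation that led to (5), in coordinates adapted to $S$ and with $s=\gamma=0$. It gives a matrix $Z$ with $\nu(Z)=1$ and $\operatorname{tr}Z\ge0$ that is negative semidefinite on $S^\perp$ and has $z_i^\top Zz_i\le0$ for all $i$.

Such a $Z$ has at most $r$ positive eigenvalues. Since its trace is nonnegative, $\|Z\|_*$ is at most twice their sum. Thus $\|Z\|_*\le\sqrt{2r}$, whatever $S$ is.

By (F1), every fixed $Z$ with $\nu(Z)=1$ and $\operatorname{tr}Z\ge0$ has $\mathbb E\,\ell(z_1^\top Zz_1)\ge c_1$, for an absolute constant $c_1>0$. By (F4), with probability at least $1-2e^{-ck}$, all such $Z$ with $\|Z\|_*\le\sqrt{2r}$ satisfy
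$$\frac1k\sum_i\ell(z_i^\top Zz_i)\ge\frac{c_1}{2}-C\sqrt{rd/k}.$$
This is positive when $k$ is a large enough multiple of $rd$. No separating matrix then exists for any $S$, which proves (a).

For (b), by rotation invariance we may take $S=S^\circ$. Optimality forces $\Gamma_0=0$, so the origin lies in the convex hull of the $k$ matrices $v_iu_i^\top\in\mathbb R^{rn}$. These are independent and symmetric about the origin, and their law gives no mass to any linear hyperplane. Wendel's theorem states that $k$ such points in $\mathbb R^N$ contain the origin in their convex hull with probability $\Pr[\operatorname{Bin}(k-1,\frac12)\ge N]$. ∎

**Extension to unequal noise.** The argument for (b) applies to $S^\circ$ for arbitrary $s_i\ge0$. It rules out exact recovery whp when $\delta<2$.

If $\delta>\delta^\star(\rho,0)$, take $\alpha$ from Proposition 9 with $s=\gamma=0$, and use the weights $\alpha_i/\sqrt{1+s_i}$. Then
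$$\Gamma_0=M_0(\alpha)=0,\qquad\Gamma_1\succeq M_1(\alpha)\succ I,\qquad\Gamma_2\preceq M_2(\alpha)\prec I .$$
These weights select $S^\circ$.
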